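# A Short Proof of the $\ell_\infty$-Bounds of the MLE in the BTL Model under General Comparison Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Shrotriya and Rinaldo (2022) bounded the $\ell_\infty$ and $\ell_2$ errors of the regularized maximum likelihood estimator (MLE) in the Bradley-Terry-Luce (BTL) model on any connected comparison graph. Their proof follows a gradient descent sequence and $n$ leave-one-out copies of it. We prove the same bounds directly from the likelihood equations, which we use twice: once summed against the error, and once at the item with the largest error. The result is a linear inequality for the $\ell_\infty$ error, and solving it gives the theorem. The only concentration result we quote is Hoeffding's lemma. The proof has explicit constants and removes both the upper bound on the sample size and the lower bound on the regularization parameter.

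## 1 Introduction

Ranking $n$ items from pairwise comparisons is commonly done with the BTL model (Bradley and Terry, 1952; Luce, 1959). Item $i$ has an unknown score $\theta_i^*$, the scores sum to zero, and comparisons are independent with

$$\mathbb P(i\text{ beats }j)=\psi(\theta_i^*-\theta_j^*),\qquad \psi(t)=\frac1{1+e^{-t}}.$$

A reliable ranking needs every score to be accurate, so the natural loss is the $\ell_\infty$ norm.

**General pairwise comparison graphs.** The compared pairs are the edges of a simple graph $\mathcal G=([n],E)$. Theorem 1 of Li et al. (2022) covers every connected $\mathcal G$. Its exponential factors involve only the largest score gap across an edge, which can be far smaller than the range of the scores.

**Core question of interest.** The logistic loss is flat far from the truth. An error bound therefore needs a lower bound on the curvature, which in turn seems to need an $\ell_\infty$ error bound. The original proof breaks this circle by induction along an algorithm.

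> *Can the theorem be read off from the likelihood equations, with no iteration and no auxiliary estimator?*

**Relevant and related literature.** Simons and Yao (1999) proved uniform consistency of the MLE on the complete graph, and Yan et al. (2012) treated dense graphs. Chen et al. (2019) and Chen et al. (2022) obtained sharp rates on Erdős–Rényi graphs by the leave-one-out method, which Li et al. (2022) carried over to general graphs. Later entrywise analyses use graph chaining (Han et al., 2023), preconditioned gradient descent (Chen, 2023), perturbed marginal optimization (Spokoiny, 2025), a surrogate likelihood (Han et al., 2026), and contraction of level sets (Yang and Ma, 2026).

**Contributions.**

- **A short proof.** We prove both bounds of Li et al. (2022, Theorem 1) in three steps, with one concentration lemma.
- **Fewer assumptions.** Their two technical conditions on the sample size and the regularization are not needed.
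- **A sharper form.** Changing one norm in the proof removes the maximum degree from the bounds. This form also covers the unregularized MLE.

**Organization of the paper.** Section 2 states the results and compares the argument with earlier ones. Section 3 discusses its limits. The complete proof of the main theorem is Appendix A.1.

**Notation.** We write $j\sim i$ for adjacency, $n_i$ for the degree of $i$, and $n_{\min},n_{\max}$ for the extreme degrees. The Laplacian $\mathcal L$ is the symmetric matrix with $x^\top\mathcal Lx=\sum_{\{i,j\}\in E}(x_i-x_j)^2$. Its second smallest eigenvalue $\lambda_2$ is the minimum of $x^\top\mathcal Lx/\|x\|_2^2$ over nonzero $x\perp\mathbf 1$. The standard basis vectors are $e_i$, and $\lesssim$ hides a universal constant.

## 2 Upper bounds

Let $\mathcal G$ be connected, with $n\ge2$, and let each edge be compared $L$ times. Write $\bar y_{ij}=1-\bar y_{ji}$ for the fraction of these comparisons in which $i$ beats $j$. The regularized MLE $\hat\theta_\rho$ minimizes

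$$\ell_\rho(\theta)=-\sum_{\{i,j\}\in E}\big[\bar y_{ij}\log\psi(\theta_i-\theta_j)+\bar y_{ji}\log\psi(\theta_j-\theta_i)\big]+\frac\rho2\|\theta\|_2^2$$

subject to $\mathbf 1^\top\theta=0$. Put

$$\kappa=\max_{i,j}|\theta_i^*-\theta_j^*|,\qquad \kappa_E=\max_{\{i,j\}\in E}|\theta_i^*-\theta_j^*|,\qquad r=\max\{0,\kappa_E+\log\kappa\}.$$

The two rates of Li et al. (2022) are

$$U_\infty=\underbrace{\frac{e^{2\kappa_E}}{\lambda_2}\frac{n_{\max}}{n_{\min}}\left(\sqrt{\frac{n+r}L}+\rho\kappa\sqrt{\frac n{n_{\max}}}\right)}_{T_1}+\underbrace{\frac{e^{\kappa_E}}{\lambda_2}\sqrt{\frac{n_{\max}(\log n+r)}L}}_{T_2},$$

$$U_2=\frac{e^{\kappa_E}}{\lambda_2}\left(\sqrt{\frac{n_{\max}(n+r)}L}+\rho\kappa\sqrt n\right).$$

**Theorem 1.** *Let $\rho>0$ and suppose that $U_\infty\le1/64$. With probability at least $1-2n^{-4}$,*

$$\|\hat\theta_\rho-\theta^*\|_\infty\le32\,U_\infty,\qquad \|\hat\theta_\rho-\theta^*\|_2\le16\,U_2 .$$

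*In particular, if $\rho=c_\rho\kappa^{-1}\sqrt{n_{\max}/L}$, the terms containing $\rho$ can be deleted from both bounds at the cost of a factor $1+c_\rho$.*

In outline, let $M=\|\hat\theta_\rho-\theta^*\|_\infty$. The error solves a weighted Laplacian system exactly. However large $M$ is, all the weights are at least $\gamma=e^{-\kappa_E}/(4+8M)$. The solution of such a system is bounded by a multiple of $1/\gamma$, and this gives $M\le16(1+2M)U_\infty$. When $U_\infty$ is small, the inequality forces $M\le1/2$.

**Remark 1 (Conditions).** The original statement also assumes $L\le n^8e^{5\kappa_E}\max\{1,\kappa\}$ and $\rho\ge c_\rho\kappa^{-2}e^{-2.5\kappa_E}n^{-4}n_{\max}^{1/2}$. These conditions make gradient descent converge quickly enough, and they play no role here.

**Remark 2 (The sign of $r$).** Li et al. write $r=\kappa_E+\log\kappa$ without the positive part. If their $r$ lies in $[-(1-\delta)\log n,0)$ for a fixed $\delta\in(0,1)$, then $n+r\ge\delta n$ and $\log n+r\ge\delta\log n$. Theorem 1 then gives their formulas as printed, with the constants changed by a factor $\delta^{-1/2}$. For example, all $\kappa\ge n^{-0.99}$ are covered literally. Some convention is necessary for very small $\kappa$: the printed $\ell_\infty$ bound is undefined when $r<-\log n$, and it is false just above that value (Appendix A.3).

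The same argument gives a sharper bound, which is not needed for Theorem 1.

**Proposition 2.** *For $\rho\ge0$, define*

$$\varepsilon_2=\sqrt{\frac{2n}{\lambda_2L}}+\frac{\rho\kappa\sqrt n}{\lambda_2},\qquad \varepsilon_\infty=\sqrt{\frac{3\log n}{n_{\min}L}}+\frac{\rho\kappa}{n_{\min}}+\frac{\varepsilon_2}{\sqrt{n_{\min}}}.$$

*If $e^{\kappa_E}\varepsilon_\infty<1/16$, then with probability at least $1-2n^{-4}$ the estimator $\hat\theta_\rho$ exists, is unique, and satisfies*

$$\|\hat\theta_\rho-\theta^*\|_\infty\le8e^{\kappa_E}\varepsilon_\infty,\qquad\|\hat\theta_\rho-\theta^*\|_2\le8e^{\kappa_E}\varepsilon_2 .$$

### 2.1 Comparison to other work

**Proofs.** The only earlier proof of Theorem 1 that we know is the original one. Table 1 lists it with the closest later analyses of general graphs.

| Reference | Estimator | Main steps |
|---|---|---|
| Li et al. (2022) | regularized | $n+1$ gradient descent sequences, an induction on four bounds, a convergence estimate, and two covering arguments (eight lemmas) |
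| Chen (2023) | unregularized | Induction along preconditioned gradient descent under a compatibility condition, then convergence of the iterates |
| Han et al. (2026) | unregularized | A surrogate likelihood, a linearized estimator, and electrical estimates for the remainder |
| Yang and Ma (2026) | unregularized | A contraction estimate for all level sets of the error on either side of its median, iterated $O(\log n)$ times |
| **This paper** | both | One summed equation, one single equation, and one linear inequality |

*Table 1: Methods for entrywise bounds on general graphs.*

The three later theorems, as stated, do not contain Theorem 1. They concern the unregularized MLE, and the two from 2026 depend on $e^\kappa$ in place of $e^{\kappa_E}$. The rate $e^\kappa\log^{3/2}n/\sqrt{\lambda_2L}$ of Yang and Ma also loses a factor $\log n$ on the complete graph. On the other hand, both 2026 results are already free of $n_{\max}$. For bounded $\kappa$ and sparse, well-connected graphs, they are much stronger than Theorem 1 and Proposition 2.

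**Sources of the ideas.** The individual tools are known.

- Examining the likelihood equation at an item of extreme error goes back to Simons and Yao (1999).
- Controlling one coordinate by the $\ell_2$ error of the others is part of the leave-one-out proofs, including that of Li et al. (2022).
- A curvature bound that decays like the reciprocal of the error is the self-concordance idea of Bach (2010). We use it in the form given by Faury et al. (2020). Bong and Rinaldo (2022) use a related bound for the $\ell_2$ error in the BTL model.
- The Gaussian integration in Lemma 3 is the device used by Hsu et al. (2012).

What shortens the proof is the way these tools fit together. At the extreme item all terms of the equation have the same sign, so only a lower bound on the weights is needed. The $\ell_\infty$ estimate is then linear in $1/\gamma$, and hence in $M$. Using an upper bound on the weights as well would give $1/\gamma^2$, and the resulting quadratic inequality would not exclude large $M$.

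### 2.2 Special cases of graph topologies

For $\rho=0$, Proposition 2 reads

$$\|\hat\theta_0-\theta^*\|_\infty\lesssim e^{\kappa_E}\sqrt{\frac{\log n+n/\lambda_2}{n_{\min}L}},$$

provided the right side is below a small constant.

**Complete graph.** Here $\lambda_2=n$, and the bound has order $e^{\kappa_E}\sqrt{\log n/(nL)}$.

**Barbell graph.** Two cliques of size $n/2$ joined by one edge have $\lambda_2\asymp1/n$. The bound has order $e^{\kappa_E}\sqrt{n/L}$, whereas $U_\infty\gtrsim e^{2\kappa_E}\sqrt{n^3/L}$.

## 3 Discussion

Theorem 1 is a deterministic consequence of two norm bounds on the gradient at $\theta^*$. The dependence between the estimator and the data, which leave-one-out sequences are designed to handle, never enters.

The argument is wasteful when it bounds the errors of one item's neighbors by the whole $\ell_2$ error. For this reason it does not reach the sharp rate on sparse Erdős–Rényi graphs, a limitation it shares with the original theorem.

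## A Appendix

Part A.1 proves Theorem 1 and does not depend on the other parts. Part A.2 proves Proposition 2, and A.3 gives the example for Remark 2.

### A.1 Proof of Theorem 1

Write

$$\Delta=\hat\theta_\rho-\theta^*,\qquad M=\|\Delta\|_\infty,\qquad \xi_i=\sum_{j\sim i}\big[\bar y_{ij}-\psi(\theta_i^*-\theta_j^*)\big],\qquad b=\xi-\rho\theta^*.$$

**Step 1. Write the likelihood equations as a linear system.** The gradient of $\ell_\rho$ has coordinates

$$[\nabla\ell_\rho(\theta)]_i=\sum_{j\sim i}\big[\psi(\theta_i-\theta_j)-\bar y_{ij}\big]+\rho\theta_i,$$

which sum to $\rho\mathbf 1^\top\theta$. Since $\rho>0$, the function $\ell_\rho$ is strongly convex. Its unique critical point is thus orthogonal to $\mathbf 1$ and equals $\hat\theta_\rho$. Hence $\nabla\ell_\rho(\hat\theta_\rho)-\nabla\ell_\rho(\theta^*)=b$, that is,

$$\sum_{j\sim i}w_{ij}(\Delta_i-\Delta_j)+\rho\Delta_i=b_i\qquad(i\in[n]),\tag{1}$$

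where $w_{ij}=\int_0^1\psi'\big(\theta_i^*-\theta_j^*+s(\Delta_i-\Delta_j)\big)\,ds$.

The function $\psi'(t)=e^{-|t|}/(1+e^{-|t|})^2$ is even and at least $e^{-|t|}/4$. Therefore, on every edge,

$$w_{ij}=w_{ji}\ge\frac{e^{-\kappa_E}}4\int_0^1e^{-2Ms}\,ds\ge\frac{e^{-\kappa_E}}{4(1+2M)}=:\gamma .$$

The last inequality is $(1-e^{-x})/x\ge1/(1+x)$ for $x>0$, a rearrangement of $e^x\ge1+x$.

**Step 2. Use the system twice.** Multiply (1) by $\Delta_i$ and sum over $i$. The left side becomes $\sum_{\{i,j\}\in E}w_{ij}(\Delta_i-\Delta_j)^2+\rho\|\Delta\|_2^2$. Since $\Delta\perp\mathbf 1$,

$$\gamma\lambda_2\|\Delta\|_2^2\le\gamma\,\Delta^\top\mathcal L\Delta\le\langle b,\Delta\rangle,\qquad\text{so}\qquad\gamma\|\Delta\|_2\le\frac{\|b\|_2}{\lambda_2}.\tag{2}$$

Next choose $i$ with $|\Delta_i|=M$. Negating both $\Delta$ and $b$ in (1) if necessary, assume $\Delta_i=M$. Every term on the left of the $i$-th equation is then nonnegative. Using $w_{ij}\ge\gamma$ and then Cauchy–Schwarz,

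$$|b_i|\ge\gamma\sum_{j\sim i}(M-\Delta_j)\ge\gamma\big(n_iM-\sqrt{n_i}\,\|\Delta\|_2\big),\qquad\text{so}\qquad\gamma M\le\frac{|b_i|}{n_i}+\frac{\gamma\|\Delta\|_2}{\sqrt{n_{\min}}}.\tag{3}$$

**Step 3. Insert the noise bounds and solve for $M$.** Work on the event of Lemma 3 below. We use two elementary facts. First, $\|\theta^*\|_\infty\le\kappa$ because the scores sum to zero. Second, $\lambda_2\le2n_{\min}$ because the vector $e_k-\mathbf 1/n$ has Rayleigh quotient $n_k/(1-1/n)$ (Fiedler, 1973). They give

$$\frac{e^{\kappa_E}\|b\|_2}{\lambda_2}\le2U_2,\qquad \frac{e^{\kappa_E}|b_i|}{n_i}\le\frac{2e^{\kappa_E}}{\lambda_2}\left(\rho\kappa+\sqrt{\frac{3n_{\max}\log n}L}\right)\le2T_1+4T_2 .$$

Also $U_2/\sqrt{n_{\min}}\le e^{\kappa_E}\sqrt{n_{\max}}\,U_2/n_{\min}=T_1$. So (2) gives $e^{\kappa_E}\gamma\|\Delta\|_2\le2U_2$, and (3) gives $e^{\kappa_E}\gamma M\le4T_1+4T_2=4U_\infty$. By the definition of $\gamma$,

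$$M\le16(1+2M)\,U_\infty,\qquad\|\Delta\|_2\le8(1+2M)\,U_2.\tag{4}$$

Since $U_\infty\le1/64$, the first inequality implies $M\le(1+2M)/4$, that is, $M\le1/2$. Substituting $1+2M\le2$ in (4) proves both bounds.

Finally, if $\rho\kappa=c_\rho\sqrt{n_{\max}/L}$, each term containing $\rho$ in $U_\infty$ and $U_2$ is at most $c_\rho$ times the other term in its parentheses. ∎

**Lemma 3.** *With probability at least $1-2n^{-4}$,*

$$|\xi_i|\le\sqrt{\frac{3n_i\log n}L}\quad\text{for all }i,\qquad\text{and}\qquad\|\xi\|_2\le2\sqrt{\frac{n_{\max}n}L}.$$

*Proof.* Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb Ee^{t(Y-\mathbb EY)}\le e^{t^2/8}$ for every real $t$ and every random variable $Y\in[0,1]$. For $v\in\mathbb R^n$ we have $\langle v,\xi\rangle=\sum_{\{i,j\}\in E}(v_i-v_j)(\bar y_{ij}-\mathbb E\bar y_{ij})$. Applying the lemma to each of the independent comparisons gives

$$\mathbb Ee^{\langle v,\xi\rangle}\le\exp\left(\frac{v^\top\mathcal Lv}{8L}\right).\tag{5}$$

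With $v=\pm(4Ls/n_i)e_i$, Markov's inequality yields $\mathbb P(|\xi_i|>s)\le2e^{-2Ls^2/n_i}$. The first claim therefore fails with probability at most $2n\cdot n^{-6}\le n^{-4}$.

For the second claim, let $g\sim N(0,I_n)$ be independent of the data and take $v=\sqrt{L/n_{\max}}\,g$. We compute $\mathbb Ee^{\langle v,\xi\rangle}$ by integrating first over $g$, and bound it by integrating first over the data. By (5) and $v^\top\mathcal Lv\le2n_{\max}\|v\|_2^2$,

$$\mathbb E\exp\left(\frac{L\|\xi\|_2^2}{2n_{\max}}\right)=\mathbb Ee^{\langle v,\xi\rangle}\le\mathbb Ee^{\|g\|_2^2/4}=2^{n/2}.$$

By Markov's inequality, the second claim fails with probability at most $2^{n/2}e^{-2n}\le e^{-3n/2}\le n^{-4}$, where the last step uses $\log n\le n/e$. ∎

### A.2 Proof of Proposition 2

Let $S$ be the square root of the pseudoinverse of $\mathcal L$. Its operator norm is $\lambda_2^{-1/2}$, and $S\mathcal LS$ is the orthogonal projection onto $\mathbf 1^\perp$. Taking $v=\sqrt{2L}\,Sg$ in the proof of Lemma 3 gives $\mathbb Ee^{L\|S\xi\|_2^2}\le2^{n/2}$. The lemma therefore remains true with its second claim replaced by $\|S\xi\|_2\le\sqrt{2n/L}$. We work on this event, which does not depend on $\rho$.

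Let $\rho>0$. In (2), use $\langle b,\Delta\rangle\le\|Sb\|_2(\Delta^\top\mathcal L\Delta)^{1/2}$ to obtain

$$\gamma\|\Delta\|_2\le\frac{\gamma(\Delta^\top\mathcal L\Delta)^{1/2}}{\sqrt{\lambda_2}}\le\frac{\|Sb\|_2}{\sqrt{\lambda_2}}\le\varepsilon_2 .$$

Then (3) gives $\gamma M\le\varepsilon_\infty$, so $M\le4e^{\kappa_E}\varepsilon_\infty(1+2M)\le(1+2M)/4$. Hence $M\le1/2$ and $1/\gamma\le8e^{\kappa_E}$, which proves both bounds.

If the hypothesis holds at $\rho=0$, it holds for all small $\rho>0$. The vectors $\hat\theta_\rho$ therefore stay bounded as $\rho\downarrow0$. Any limit point is orthogonal to $\mathbf 1$, is a zero of $\nabla\ell_0$, and satisfies the bounds with $\rho=0$. Since $\mathcal G$ is connected, $\ell_0$ is strictly convex on $\mathbf 1^\perp$, so this point is the unique MLE. ∎

### A.3 The sign of $r$

Take the complete graph with $\kappa=\kappa_E=1/n$, $L=n^3$ and $\rho=c_\rho\kappa^{-1}\sqrt{n_{\max}/L}\le c_\rho$. For large $n$, all the hypotheses of Li et al. (2022, Theorem 1) hold. Without the positive part we have $\log n+r=1/n$, so the printed bound asserts that $M=O((nL)^{-1/2})$ with probability tending to one.

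Since $0\le w_{ij}\le1/4$, equation (1) would then give

$$|\xi_1|\le(n/2+\rho)M+\rho\kappa\le C\sqrt{n/L}$$

for a fixed $C$, with probability tending to one. But $2\sqrt{L/n}\,\xi_1$ converges in distribution to $N(0,1)$ by the central limit theorem, which is a contradiction.
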